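\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\las}{\operatorname{las}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oL}{\overline{L}}

\title{$L$-systems and the Lasserre hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{$L$-system} is a family of $k$-subsets of $[n]$ whose pairwise intersection sizes lie in $L$, that is, an independent set in the generalized Johnson graph $G(n,k,L)$. For fixed $k$ and $L$, Linz showed that the Lov\'asz number of this graph has order $n^{|L|}$. He deduced that it can exceed the Shannon capacity by a factor $N^{1-\epsilon}$, where $N=\binom nk$.

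We prove lower bounds for all levels $\las_r$ of the Lasserre (sum-of-squares) hierarchy, whose first level is the Lov\'asz number. First, if $k$ and the distances between forbidden intersection sizes are large in terms of $r$ and $\epsilon$, then $\las_r(G(n,k,L))=\Omega(N^{1-\epsilon})$ as $n\to\infty$. Consequently, for every fixed $r$, suitable Frankl--Wilson graphs have a gap of $N^{1-\epsilon}$ between $\las_r$ and the Shannon capacity. Second, for every nonempty $L$ and all $r$, we have $\las_r(G(n,k,L))\ge (2r)^{-O_k(1)}n^{(|L|+1)/2}$. Thus $n^{\Omega(1)}$ levels are needed to get even the order of magnitude in the uniform Oddtown theorem. A refinement gives Frankl--Wilson graphs of Shannon capacity at most $N^{\epsilon}$ on which $N^{\delta}$ levels, for some $\delta=\delta(\epsilon)>0$, still have value at least $N^{1/2-\epsilon}$.
\end{abstract}

\section{Introduction}

Write $[a,b]=\{a,\ldots,b\}$ and $[n]=[1,n]$. Let $L\subset[0,k-1]$, and let $\oL=[0,k-1]\setminus L$ be the set of \emph{forbidden} sizes. A family of $k$-sets is an \emph{$L$-system} if $|A\cap B|\in L$ for all distinct members $A,B$. The \emph{generalized Johnson graph} $G(n,k,L)$ has vertex set $\binom{[n]}k$, and $A$ and $B$ are adjacent when $|A\cap B|\in\oL$. Its independent sets are the $L$-systems on $[n]$. We write $N=\binom nk$. Unless stated otherwise, $k$ and $L$ are fixed and $n\to\infty$.

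The Lov\'asz number $\vartheta(G)$ and the Shannon capacity $c(G)$ satisfy $\alpha(G)\le c(G)\le\vartheta(G)$~\cite{Lov79}, and Wilson~\cite{Wil84} obtained the exact Erd\H{o}s--Ko--Rado theorem from this bound. For general $L$, Linz determined the leading term of $\vartheta(G(n,k,L))$. In particular, he proved the following.

\begin{theorem}[Linz~\cite{Lin25}]\label{thm:linz}
For fixed $k$ and $L$, we have $\vartheta(G(n,k,L))=\Theta(n^{|L|})$. The same holds for the Delsarte linear programming bound.
\end{theorem}

This is the order of the general bound of Deza, Erd\H{o}s and Frankl~\cite{DEF78}, and it is often far from the truth. The main example is the \emph{Frankl--Wilson graph} $G_q(n,k)$, in which the forbidden sizes are those congruent to $k$ modulo a prime power $q$. For $k=q^2-1$ its Shannon capacity is $O(n^{q-1})$, while its Lov\'asz number has order $n^{q^2-q}$. In this way Linz obtained explicit graphs with $\vartheta(G)/c(G)=\Omega(N^{1-\epsilon})$.

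When the Lov\'asz or Delsarte bound is too weak, the standard remedy is to move up the Lasserre hierarchy~\cite{Las02,Lau03}.

\begin{definition}[Lasserre hierarchy]\label{defn:las}
Let $G$ be a graph and $r\ge1$. Consider the real functions $y$ on the vertex sets of size at most $2r$ such that $y(\emptyset)=1$, $y(H)=0$ whenever $H$ is not independent, and the matrix $(y(I\cup J))_{|I|,|J|\le r}$ is positive semidefinite. Then $\las_r(G)$ is the maximum of $\sum_v y(\{v\})$ over these functions.
\end{definition}

We have $\vartheta(G)=\las_1(G)\ge\las_2(G)\ge\cdots\ge\alpha(G)$, and $\las_r(G)=\alpha(G)$ for $r\ge\alpha(G)$. Level $r$ corresponds to sum-of-squares proofs of degree $2r$. Bounded levels include Schrijver's three-point bound for codes~\cite{Sch05,Lau07} and the sum-of-squares certificates of flag algebras~\cite{Raz07,RSST18}. So to decide whether semidefinite programming can find the order of magnitude of the largest $L$-system, one must understand the whole hierarchy. There is reason for hope, since the Frankl--R\"odl graphs, which are classical gap examples for $\vartheta$, have bounded-degree sum-of-squares proofs that their independence ratio is $o(1)$~\cite{KOTZ16}.

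Our first main result says that a fixed level does little better than the trivial bound $\binom nk$ whenever the forbidden sizes are far apart.

\begin{theorem}\label{thm:fixed}
For every $r\ge1$ there are constants $a_r,\delta_r>0$ with the following property. Let $1\le q\le k$, and suppose that any two elements of $\oL$ differ by at least $q$. Then, for fixed $r$, $k$ and $L$ and $n\to\infty$,
\[\las_r(G(n,k,L))=\Omega\left(n^{(1-a_rq^{-\delta_r})k}\right).\]
\end{theorem}

For example, if a single size $\ell$ is forbidden, we may take $q=k$, and the exponent is at least $k-a_rk^{1-\delta_r}$. The true exponent is $\max\{\ell,k-\ell-1\}$ by a theorem of Frankl and F\"uredi~\cite{FF85}.

Theorem~\ref{thm:fixed} is informative only when $q$ is large in terms of $r$. Our second main result gives a smaller exponent, but it applies to every nonempty $L$, and $r$ may be as large as a power of $n$.

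\begin{theorem}\label{thm:poly}
For every $k$ there is a constant $\gamma$ with the following property. Let $L\subset[0,k-1]$ be nonempty, and let $t\ge1$ be such that $t=1$ or $[k-t,k-1]\subset L$. Then, for all $n>k$ and all $r\ge1$,
\[\las_r(G(n,k,L))\ge(2r)^{-\gamma}\,n^{(|L|+t)/2}.\]
\end{theorem}

If the largest $L$-system has order $n^t$, then for fixed $r$ the right-hand side has order $\sqrt{\alpha\vartheta}$. On a logarithmic scale, the hierarchy then gets at most halfway from $\vartheta$ to $\alpha$. If also $t<|L|$, it needs $n^{\Omega(1)}$ levels to reach the correct order of magnitude. Here are two instances.
\begin{enumerate}
\item Let $k\ge3$ be odd and let $L$ consist of the even sizes. The Oddtown theorem~\cite{Ber69} gives $\alpha\le n$, whereas $\las_r\ge(2r)^{-\gamma}n^{(k+3)/4}$.
\item Let $\oL=\{\ell\}$, where $\ell\ge1$ and $k\ge2\ell+1$. Then $\alpha=\Theta(n^{k-\ell-1})$, whereas $\las_r\ge(2r)^{-\gamma}n^{k-1-\ell/2}$. For $\ell=1$ this contrasts with the range $3k-3\le n\le k^2-k+1$, in which the Delsarte bound is exact~\cite{Lin26}.
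\end{enumerate}

The exponent in Theorem~\ref{thm:poly} cannot be improved in general. For triples with no singleton intersection, $\alpha=\Theta(n)$ and $\vartheta=\Theta(n^2)$, and we determine the order of every other fixed level.

\begin{theorem}\label{thm:triples}
For every fixed $r\ge2$, we have $\las_r(G(n,3,\{0,2\}))=\Theta(n^{3/2})$.
\end{theorem}

Applying the two main results to the graphs used by Linz gives the following gaps. Since $\alpha\le c$, they are also integrality gaps.

\begin{theorem}\label{thm:gap}
Let $\epsilon>0$, let $q$ be a fixed prime power, and let $G=G_q(n,q^2-1)$, a graph on $N$ vertices.
\begin{enumerate}
\item If $r$ is fixed and $q$ is large enough in terms of $r$ and $\epsilon$, then $\las_r(G)/c(G)=\Omega(N^{1-\epsilon})$.
\item If $q\ge1/\epsilon$, then there is $\delta=\delta(q,\epsilon)>0$ such that, for all large $n$,
\[c(G)\le N^{\epsilon}\qquad\text{and}\qquad\las_r(G)\ge N^{1/2-\epsilon}\quad\text{for all }r\le N^{\delta}.\]
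\end{enumerate}
\end{theorem}

Large Lasserre gaps are known for other graphs. Tulsiani~\cite{Tul09} obtained gaps of $N^{1-o(1)}$ by reductions from random constraint satisfaction problems, and Hopkins and Lin~\cite{HL22} constructed explicit hard systems of parity constraints. For the random graph of density $\frac12$, the value is $N^{1/2-o(1)}$ at $o(\log N)$ levels~\cite{BHK19}, while $O(\log N)$ levels are exact. For Paley graphs, Kunisky and Yu~\cite{KY23} proved a lower bound of order $N^{1/3}$ at level two. To our knowledge, earlier gaps in the order of magnitude for $G(n,k,L)$ concern only the Lov\'asz and Delsarte bounds.

We prove Theorem~\ref{thm:fixed} in Section 2. Section 3, which is independent of Section 2, contains the proofs of Theorems~\ref{thm:poly} and~\ref{thm:triples}. In Section 4 we deduce Theorem~\ref{thm:gap}.

\section{Fixed levels of the hierarchy}

\subsection{Doubles and potentials}

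Fix $r$, $k$ and $L$. A \emph{configuration} is a finite family $I$ of $k$-sets, and $V(I)$ denotes the union of its members. For $U\subset V(I)$, the \emph{double} $I^U$ consists of two copies of $I$ glued along $U$. Formally, put $v'=v$ for $v\in U$, let $v'$ be a new point for $v\in V(I)\setminus U$, and set $I^U=\{A,A':A\in I\}$. We call $v'$ and $A'$ the \emph{mirror images} of $v$ and $A$. Note that $A\cap B'=A\cap B\cap U$, and that $A=A'$ exactly when $A\subset U$.

If $I$ is an $L$-system, we call $U$ \emph{closed} when $I^U$ is also an $L$-system. Equivalently, $|A\cap B\cap U|\notin\oL$ for all $A,B\in I$, including $A=B$.

\begin{definition}\label{defn:pot}
A \emph{potential} is an isomorphism-invariant real function $\Psi$ on the $L$-systems with at most $2r$ members, with $\Psi(\emptyset)=0$, that has the following property. Suppose that $H=I_1\cup I_2$ is an $L$-system, $|I_j|\le r$, and $V(I_1)\cap V(I_2)\subset U_j\subset V(I_j)$ for $j=1,2$. Then there are sets $W_j\supset U_j$, closed for $I_j$, such that
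\begin{equation}\label{eqn:pot}
\sum_{j=1}^2\left(\Psi\big(I_j^{W_j}\big)+|W_j\setminus U_j|\right)\le2\Psi(H).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:criterion}
If some potential takes the value $\mu$ on a single $k$-set, then $\las_r(G(n,k,L))=\Omega(n^{k-\mu})$.
\end{proposition}

Inequality~\eqref{eqn:pot} is a Cauchy--Schwarz inequality for exponents. The idea that such inequalities control sums of squares on a logarithmic scale comes from the work of Blekherman, Raymond, Singh and Thomas~\cite{BRST22} on graph densities. Our bookkeeping uses Razborov's flags~\cite{Raz07}. We first need a strict form of the Cauchy--Schwarz inequality, whose equality case is a variant of Lov\'asz's homomorphism counting argument~\cite{Lov67}.

\begin{lemma}\label{lem:tau}
There is a positive isomorphism-invariant function $\tau$ on configurations, with $\tau(\emptyset)=1$, such that the following holds. If $|I_1|,|I_2|\le r$, $X=V(I_1)\cap V(I_2)$ and $X\subset W_j\subset V(I_j)$, then
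\[\tau(I_1\cup I_2)^2\le\tau\big(I_1^{W_1}\big)\tau\big(I_2^{W_2}\big).\]
The inequality is strict unless $W_1=W_2=X$ and some isomorphism from $I_1$ to $I_2$ fixes $X$ pointwise.
\end{lemma}

\begin{proof}
Let $\chi$ map the points independently and uniformly to $[rk+1]$, and let $\cG$ be an independent, uniformly random family of subsets of $[rk+1]$. Let $\tau(H)$ be the probability that $\chi(H):=\{\chi(A):A\in H\}$ is contained in $\cG$. Let $p_{j,W}$ be the conditional probability of $\chi(I_j)\subset\cG$, given $\cG$ and $\chi|_W$. Then
\[\tau(I_1\cup I_2)=\E\,p_{1,X}p_{2,X},\qquad\tau\big(I_j^{W_j}\big)=\E\,p_{j,W_j}^2\ge\E\,p_{j,X}^2,\]
and the inequality follows.

Suppose that equality holds. Then $p_{j,W_j}=p_{j,X}$, and $p_{1,X}$ is proportional to $p_{2,X}$. Taking $\cG=\{\{1\}\}$ shows that $p_{j,W_j}$ depends on $\chi(v)$ for every $v\in W_j$, so $W_j=X$. Taking $\cG$ to be the full power set shows that $p_{1,X}=p_{2,X}$. By M\"obius inversion over $\cG$, the families $\chi(I_1)$ and $\chi(I_2)$ have the same distribution given $\chi|_X$. Since $\chi$ may be injective on $V(I_1)$, there is a surjection $V(I_2)\to V(I_1)$ that fixes $X$ and maps $I_2$ onto $I_1$. By symmetry $|V(I_1)|=|V(I_2)|$, so this map is an isomorphism.
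\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
For a large constant $\Lambda$, put $y(H)=\tau(H)^\Lambda n^{-\Psi(H)}$ if $H$ is an $L$-system, and $y(H)=0$ otherwise. It suffices to show that $\sum y(I\cup J)f_If_J\ge0$ for every real vector $f$ indexed by the $L$-systems on $[n]$ with at most $r$ members. The implied constants below depend only on $r$ and $k$.

A \emph{flag} on $U\subset[n]$ is the orbit $\cO$ of such an $L$-system $I$, with $U\subset V(I)$, under the permutations of $[n]$ that fix $U$ pointwise. There are $O(1)$ flags on each $U$. Put $f(\cO)=\sum_{I\in\cO}f_I$. For flags $\cO_1,\cO_2$ on $U$ and for $X\subset U$, let $y(\cO_1,\cO_2,X)$ be the value of $y$ on disjoint copies of $I_1\in\cO_1$ and $I_2\in\cO_2$ glued along $X$. Inclusion--exclusion over the sets $U$ with $X\subset U\subset V(I)\cap V(J)$ gives
\begin{equation}\label{eqn:flags}
\sum_{I,J}y(I\cup J)f_If_J=\sum_U\sum_{X\subset U}(-1)^{|U\setminus X|}\sum_{\cO_1,\cO_2\text{ on }U}y(\cO_1,\cO_2,X)f(\cO_1)f(\cO_2).
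\end{equation}
Let $Q\ge0$ be the sum of the terms with $X=U$ and $\cO_1=\cO_2$. For a flag $\cO\ni I$ on $U$, put
\[t(\cO)=\max_{U\subset W\subset V(I)}y(I^W)\,n^{-|W\setminus U|}.\]
By~\eqref{eqn:pot} and Lemma~\ref{lem:tau}, every other term of~\eqref{eqn:flags} has
\[0\le y(\cO_1,\cO_2,X)\le\zeta^\Lambda\sqrt{t(\cO_1)t(\cO_2)}.\]
Here $\zeta<1$ depends only on $r$ and $k$, because only finitely many isomorphism types occur. The other terms therefore have total absolute value $O(\zeta^\Lambda)\sum_U\sum_{\cO}t(\cO)f(\cO)^2$.

Fix a flag $\cO\ni I$ on $U$ and a set $W$ attaining $t(\cO)$. For each injection $\iota:W\to[n]$ that fixes $U$ pointwise, extend $\iota$ to a permutation, and let $\cO_\iota$ be the flag on $\iota(W)$ that contains $\iota(I)$. By symmetry, the sum of the indicator functions of the $\cO_\iota$ is a positive integer multiple of the indicator function of $\cO$. The Cauchy--Schwarz inequality now gives
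\[t(\cO)f(\cO)^2\le y(I^W)\sum_\iota f(\cO_\iota)^2.\]
Each summand on the right is a term of $Q$, and each term of $Q$ arises from $O(1)$ triples $(U,\cO,\iota)$. Hence~\eqref{eqn:flags} is at least $(1-O(\zeta^\Lambda))Q$, which is nonnegative for large $\Lambda$.
\end{proof}

\subsection{Constructing a potential}

One can read~\eqref{eqn:pot} as a game. An opponent repeatedly cuts an $L$-system in two and doubles a random part. Whenever this creates a forbidden intersection, we must glue further points, at a cost of one each. We want the total cost to be a small fraction of $k$. The danger is that the opponent returns to the same forbidden size many times while making almost no change to the configuration. To prevent this, we track a lower bound for each intersection that can only increase under balanced cuts. When this bound comes close to a forbidden size, we pay once to move it past.

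Throughout this subsection, any two elements of $\oL$ differ by at least $q$, and $q\le k$. Put
\[M=2^{4^{r+1}},\quad K=2M(4r^2M+1),\quad J=5r^2M,\quad R=\lfloor q^{1/(J+1)}\rfloor,\quad\eta=7r^2/R.\]
We may assume that $R\ge7r^2M$, since otherwise $q$ is bounded in terms of $r$ and Theorem~\ref{thm:fixed} is trivial for large $a_r$. Thus $\eta M\le1$. Let $\psi(x)=x(4r-x)$, which increases from $0$ to $4r^2$ for $0\le x\le2r$.

\begin{definition}\label{defn:state}
Let $H$ be a configuration with at most $2r$ members, not necessarily an $L$-system. A \emph{state} $\cS$ on $H$ consists of a set $C\subset V(H)$ of \emph{marked} points and a partition of $V(H)\setminus C$ into \emph{blocks}, such that each member of $H$ contains or is disjoint from each block.

For a set $T$ of blocks, let $P(T)$ be the family of members of $H$ that contain every block of $T$. If $P(T)\ne\emptyset$, we call $T$ a \emph{type}. Its \emph{weight} $w(T)$ is the least size of a block in $T$, with $w(\emptyset)=k$. Its \emph{core} $Z(T)$ is the set of unmarked points common to all members of $P(T)$. For $A,B\in P(T)$, possibly equal, put
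\begin{align*}
b_T(A,B)&=|Z(T)|+|A\cap B\cap C|,\\
d_T(A,B)&=\min\{\ell-b_T(A,B):\ \ell\in\oL,\ b_T(A,B)\le\ell\le|A\cap B|\},
\end{align*}
where $\min\emptyset=\infty$. Let $d(T)$ be the least of the numbers $d_T(A,B)$. The \emph{risk} of $T$ is $\rho(T)=\max\{w(T)-d(T),0\}$. Finally, put
\[\Phi(\cS)=\sum_{\text{types }T}\Big(M\psi(|P(T)|)\,w(T)+\rho(T)\Big),\qquad\Psi(\cS)=|C|+\eta\big(K|V(H)|+\Phi(\cS)\big).\]
\end{definition}

Note that $0\le\rho(T)\le w(T)$, that $Z(T)$ is a union of blocks, and that a state with at most $4^{r+1}$ blocks has at most $M$ types. Let $\Psi(H)$ be the minimum of $\Psi(\cS)$ over all states on $H$. We will show that this is a potential.

\begin{claim}\label{clm:merge}
The minimum $\Psi(H)$ is attained by a state with at most $4^r$ blocks.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:merge}]
It suffices to show that $\Phi$ does not increase when we merge two blocks $a_1,a_2$ that lie in exactly the same members. Assume $|a_1|\le|a_2|$. Types containing neither block are unaffected. The remaining types come in triples $T_1=T\cup\{a_1\}$, $T_2=T\cup\{a_2\}$, $T_3=T\cup\{a_1,a_2\}$, and each triple is replaced by the single type $T^*=T\cup\{a_1\cup a_2\}$. All four have the same $P$ and $d$. We have $w(T^*)\le w(T_1)+w(T_2)$, and hence $\rho(T^*)\le\rho(T_2)+w(T_1)$. The extra term $w(T_1)$ is covered by the contribution of $T_3$, which is at least $w(T_3)=w(T_1)$.
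\end{proof}

A state on a double $I^U$ is \emph{symmetric} if $C\subset U$, the set $U\setminus C$ is a union of blocks, and the partition is invariant under the mirror map. The next lemma gives~\eqref{eqn:pot}, except that the sets it produces need not be closed.

\begin{lemma}\label{lem:reflect}
Let $H,I_j,U_j$ be as in Definition~\ref{defn:pot}. There are sets $U_j\subset U_j^+\subset V(I_j)$ and symmetric states $\cS_j$ on $I_j^{U_j^+}$, each with at most $4^{r+1}$ blocks, such that
\[\sum_{j=1}^2\big(\Psi(\cS_j)+|U_j^+\setminus U_j|\big)\le2\Psi(H).\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Take an optimal state $\cS$ on $H$ with at most $4^r$ blocks. Put $X=V(I_1)\cap V(I_2)$, $C_j=C\cap V(I_j)$, $U_j^+=U_j\cup C_j$ and $u=|U_1^+\setminus X|+|U_2^+\setminus X|$. Since $U_j^+\setminus U_j\subset C_j\setminus X$, we have
\begin{equation}\label{eqn:counts}
\sum_j\big(|C_j|+|U_j^+\setminus U_j|\big)\le2|C|,\qquad\sum_j\Big|V\big(I_j^{U_j^+}\big)\Big|=2|V(H)|-u.
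\end{equation}

Every block lies in $X$ or in one of the sets $V(I_j)\setminus X$. Split each block $a\subset V(I_j)\setminus X$ into $a\cap U_j^+$ and $a\setminus U_j^+$ if both are nonempty, and call the resulting state $\cS^*$. A type of $\cS^*$ that contains one of the new blocks $a\cap U_j^+$ has weight at most $u$. The other types correspond injectively to types of $\cS$ with the same $P$ and $d$ and at least the same weight. Hence
\begin{equation}\label{eqn:split}
\Phi(\cS^*)\le\Phi(\cS)+M(4r^2M+1)u=\Phi(\cS)+Ku/2.
\end{equation}

Let $\cS_j$ have marked set $C_j$, and let its blocks be the blocks of $\cS^*$ inside $V(I_j)$ together with their mirror images. This state is symmetric and has at most $4^{r+1}$ blocks. By~\eqref{eqn:counts} and~\eqref{eqn:split}, it remains to prove that
\begin{equation}\label{eqn:phi}
\Phi(\cS_1)+\Phi(\cS_2)\le2\Phi(\cS^*).
\end{equation}

Up to taking mirror images, the types of $\cS_j$ are the types $T$ of $\cS^*$ with $P(T)\cap I_j\ne\emptyset$. Call $T$ \emph{inner} if all its blocks lie in $U_1^+\cup U_2^+$. If $T$ is not inner, then $P(T)\subset I_j\setminus I_{3-j}$ for one $j$. In this case $T$ yields two types of $\cS_j$, each with the same contribution as $T$, and no type of $\cS_{3-j}$. Such types contribute equally to the two sides of~\eqref{eqn:phi}.

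An inner type $T$ yields one type $T_j$ of $\cS_j$ for each $j$ with $P(T)\cap I_j\ne\emptyset$. It has weight $w(T)$, and $P(T_j)=\{A,A':A\in P(T)\cap I_j\}$. Put
\[p_j=|P(T)\cap I_j|-\tfrac12|P(T)\cap I_1\cap I_2|.\]
Then $p_1+p_2=|P(T)|$ and $p_1-p_2$ is an integer. Also $|P(T_j)|\le2p_j\le2r$, because the members of $I_1\cap I_2$ lie inside $X$. Call $T$ \emph{balanced} if $p_1=p_2$, and let $\omega$ be the total weight of the unbalanced inner types. Since
\[\psi(2p_1)+\psi(2p_2)=2\psi(p_1+p_2)-2(p_1-p_2)^2,\]
the terms involving $\psi$ on the left of~\eqref{eqn:phi} total at least $2M\omega$ less than those on the right. There are at most $2M$ types $T_j$, so it suffices to show that
\[\rho(T_j)\le\rho(T)+\omega.\]

If $T$ is unbalanced, then $\rho(T_j)\le w(T)\le\omega$. Suppose that $T$ is balanced. Then $P(T)$ meets both $I_1$ and $I_2$, so $Z(T)\subset X$ and therefore $Z(T)\subset Z(T_j)$. Let $z=|Z(T_j)\setminus Z(T)|$. Each pair in $P(T_j)$ comes from a pair $A,B\in P(T)$. Its intersection has size at most $|A\cap B|$, and its value of $b$ is $b_T(A,B)+z$ because $C_j\subset U_j^+$. It follows that $d(T)\le d(T_j)+z$, and so
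\[\rho(T_j)\le\rho(T)+\min\{w(T),z\}.\]
Now let $a$ be a block in $Z(T_j)\setminus Z(T)$. It lies in $U_j^+$ and in every member of $P(T)\cap I_j$, but it misses some member of $P(T)\setminus I_j$. Hence $T\cup\{a\}$ is an unbalanced inner type, of weight $\min\{w(T),|a|\}$. Summing over these blocks gives $\omega\ge\min\{w(T),z\}$, as required.
\end{proof}

We next show that if a double contains a forbidden intersection, then we can reduce the risk by enough to pay for further gluing.

\begin{lemma}\label{lem:repair}
Let $I$ be an $L$-system with at most $r$ members, and suppose that $U\subset V(I)$ is not closed. Let $\cS$ be a symmetric state on $I^U$ with at most $4^{r+1}$ blocks. Then there are a set $U\subset W\subset V(I)$ and a symmetric state $\cS'$ on $I^W$, with no more blocks and strictly more marked points, such that
\[\Psi(\cS')+|W\setminus U|\le\Psi(\cS).\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
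List all block sizes and all finite values $d_T(A,B)$ in $\cS$. The list has at most $M+4r^2M\le J$ entries. Hence there is $s\in\{1,R,\ldots,R^J\}$ such that no entry $x$ satisfies $s<x\le Rs$. Note that $Rs\le q\le k$.

Choose $A_0,B_0\in I$ with $\ell_0:=|A_0\cap B_0\cap U|\in\oL$. Let $T_0$ be the set of blocks inside $A_0\cap B_0\cap U$ of size greater than $s$. Then $w(T_0)\ge Rs$, also when $T_0=\emptyset$. The family $P(T_0)$ contains $A_0$, $B_0$ and their mirror images, so $Z(T_0)\subset A_0\cap B_0\cap U$. The blocks of $A_0\cap B_0\cap U$ that are not in $T_0$ have total size at most $Ms$. Therefore
\[\ell_0-Ms\le b_{T_0}(A_0,B_0)\le\ell_0\le|A_0\cap B_0|.\]
Thus $d_{T_0}(A_0,B_0)\le Ms\le Rs$, and the choice of $s$ gives $d_{T_0}(A_0,B_0)\le s$. In particular,
\begin{equation}\label{eqn:before}
\rho(T_0)\ge w(T_0)-s.
\end{equation}

Consider each pair $A,B\in P(T_0)\cap I$ with $d:=d_{T_0}(A,B)\le s$. The number $b_{T_0}(A,B)+d$ is forbidden and is at most $|A\cap B|$. Since $I$ is an $L$-system and $k\notin\oL$, it is strictly less than $|A\cap B|$. We can therefore choose $d+1$ points of $(A\cap B)\setminus(Z(T_0)\cup C)$. Let $Y$ be the set of all chosen points, so that $1\le|Y|\le2r^2s$. Put $W=U\cup Y$. Form $\cS'$ by marking $Y$, removing the points of $Y$ and their mirror images from the blocks, and discarding empty blocks.

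The types of $\cS'$ come injectively from types of $\cS$, and neither $|P|$ nor $w$ increases. To compare the values of $d$, note that in a symmetric state $d(T)$ is attained by a pair within one copy of $I$. Indeed, if $A,B\in I$ and $A,B'\in P(T)$, then all blocks of $T$ lie in the glued set. So $B\in P(T)$, and the pair $A,B$ has the same value of $b$ as $A,B'$ and at least as large an intersection. For a pair within one copy, passing to $\cS'$ preserves the intersection size and increases $b$ by an amount between $0$ and $|Y|$. Hence every risk increases by at most $|Y|$.

The blocks of $T_0$ are untouched, since $Y\cap Z(T_0)=\emptyset$. Consider $A,B\in P(T_0)\cap I$. If $d_{T_0}(A,B)$ exceeded $Rs$, it is now at least $Rs-|Y|$. Otherwise it was at most $s$, and $b_{T_0}(A,B)$ has now passed the corresponding forbidden size. Any later forbidden size is at least $q$ larger, so $d_{T_0}(A,B)$ is now at least $q-|Y|\ge Rs-|Y|$. The new risk of $T_0$ is therefore at most $w(T_0)-Rs+|Y|$. With~\eqref{eqn:before}, this gives
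\[\Phi(\cS')\le\Phi(\cS)+M|Y|+s-Rs.\]
The number of points has not increased, and $\eta M\le1$. Hence
\[\Psi(\cS')+|W\setminus U|-\Psi(\cS)\le2|Y|+\eta(M|Y|+s-Rs)\le(6r^2+1-7r^2)s\le0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Given $H,I_j,U_j$, apply Lemma~\ref{lem:reflect}, and then apply Lemma~\ref{lem:repair} to each double until its glued set is closed. This terminates because the number of marked points increases at each step. We obtain~\eqref{eqn:pot}. The empty configuration has no types, so $\Psi(\emptyset)=0$, and $\Psi$ is a potential.

On a single $k$-set, take the state with one block and no marked points. It has two types, both of weight $k$. The value of $\Psi$ on a single set is therefore at most
\[\eta\big(K+2(4rM+1)\big)k\le a_rq^{-\delta_r}k,\]
where $\delta_r=1/(J+1)$ and $a_r$ depends only on $r$. Proposition~\ref{prop:criterion} completes the proof.
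\end{proof}

\section{Polynomially many levels of the hierarchy}

In this section $r$ is arbitrary, and $u\lesssim v$ means that $u\le(2r)^{\gamma}v$ for a constant $\gamma$ depending only on $k$. Theorem~\ref{thm:poly} follows from a recursion that gains a factor $\sqrt n$ for each additional allowed size.

\begin{proposition}\label{prop:step}
Suppose that $0\in L$ and $|L|\ge2$. Let $\kappa$ be the least positive element of $L$, and put $k'=k-\kappa$ and $L'=\{\ell-\kappa:\ell\in L,\ \ell>0\}$. Then, for $n>k$,
\[\las_r(G(n,k,L))\gtrsim\sqrt n\,\las_r(G(n,k',L')).\]
\end{proposition}

We first build a solution from a few random kernels of size $\kappa$, each carrying a solution for $(k',L')$. We then formally add a matching that is about $\sqrt n$ times larger, even though no such matching fits into $[n]$. The point of the proof is that the fluctuations of the kernels hide this from polynomials of degree $r$.

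Let $\cA(n,k,L)$ be the commutative real algebra with basis $x_I$, where $I$ ranges over the $L$-systems on $[n]$. The product $x_Ix_J$ is $x_{I\cup J}$ if $I\cup J$ is an $L$-system, and is $0$ otherwise. The degree of $x_I$ is $|I|$, and we write $x_e=x_{\{e\}}$. A feasible solution in Definition~\ref{defn:las} is the same as a \emph{pseudo-expectation}: a linear functional $\pE$ on the elements of degree at most $2r$, with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le r$. Such a functional satisfies $(\pE f)^2\le\pE f^2$. The symbol $\E$ is reserved for genuine expectations.

\subsection{A solution built from kernels}

Put $\lambda'=\las_r(G(n,k',L'))/\binom n{k'}$.

\begin{lemma}\label{lem:thin}
There is a pseudo-expectation $\pE'$ on $\cA(n,k',L')$ such that, whenever $\deg h\le r$,
\[\sum_{S\subset[n]}\Big(\sum_{e\supset S}h_e\Big)^2\lesssim\lambda'^{-2}\,\pE'h^2,\]
where $h_e$ is the coefficient of $x_e$ in $h$.
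\end{lemma}

\begin{proof}
Averaging an optimal solution over the permutations of $[n]$ gives a pseudo-expectation $\pE^*$ with $\pE^*x_e=\lambda'$ for all $e$. Let $t$ be uniform on the real unit interval, and given $t$, let the $b_e$ be independent bits of mean $t$. Independently, let $t_S$ be fair bits for the nonempty sets $S$. The substitution $x_e\mapsto b_e\big(\prod_{\emptyset\ne S\subset e}t_S\big)x_e$ is a random algebra endomorphism $\phi$. Put $\pE'h=\E\,\pE^*\phi(h)$, which is a pseudo-expectation.

Let $p$ be the conditional expectation of $\pE^*\phi(h)$ given $t$ and the $t_S$. Then $\E p^2\le\pE'h^2$. As a function of $t$, $p$ is a polynomial of degree at most $r$ with linear coefficient
\[p_1=\lambda'\sum_eh_e\prod_{\emptyset\ne S\subset e}t_S.\]
Expanding in Legendre polynomials gives $p_1^2\le\big(\sum_{i\le r}(2i+1)i^2(i+1)^2\big)\int_0^1p^2\,dt$, so $\E p_1^2\lesssim\E p^2$. The Fourier coefficient of $2t_S-1$ in $p_1$ is $2^{1-2^{k'}}\lambda'\sum_{e\supset S}h_e$, and the same formula with $S=\emptyset$ gives the mean of $p_1$. The lemma follows from Parseval's identity.
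\end{proof}

Put $m=8r$. Independently and uniformly, choose a colour $\sigma_v\in[0,m]$ for each $v\in[n]$, and a bit $a_j$ and a set $K_j\in\binom{[n]}\kappa$ for each $j\in[m]$. Take the tensor product of $m$ copies of $\cA(n,k',L')$, with generators $y^{(j)}_e$, and substitute
\begin{equation}\label{eqn:subst}
x_e\longmapsto\sum_{j:\,K_j\subset e}a_j\,\one[\sigma_v=j\text{ for all }v\in e]\;y^{(j)}_{e\setminus K_j}.
\end{equation}
This defines a homomorphism on $\cA(n,k,L)$. Indeed, at most one summand is nonzero, so the image of $x_e$ is idempotent. If $|e\cap e'|\in\oL$, then $e$ and $e'$ intersect. Their images can then both be nonzero only if they use the same $j$, in which case the product vanishes because $|e\cap e'|-\kappa\notin L'$.

Let $\pE_0$ be the functional that applies $(\pE')^{\otimes m}$ and then averages over the random choices. Let $\cH$ be the space of polynomials of degree at most $r$ in the $y^{(j)}_e$ whose coefficients are functions of the random choices. A tensor product of positive semidefinite forms is positive semidefinite, so $\langle u,v\rangle=\pE_0(uv)$ is positive semidefinite on $\cH$. Write $\|u\|^2=\langle u,u\rangle$. We apply this notation to elements of $\cA(n,k,L)$ through~\eqref{eqn:subst}. Note that the only colours on which $x_I$ depends are those in $V(I)$.

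For variables $\xi_v$ indexed by points, write $\xi^W=\prod_{v\in W}\xi_v$.

\begin{claim}\label{clm:orth}
Let $\xi_v=\xi(\sigma_v)$, where $\E\xi_v=0$ and $\E\xi_v^2=m$. For each $w$-set $W$, let $u_W\in\cH$ be a sum of terms that each depend on at most $rk-w$ colours, all outside $W$. Then
\[\Big\|\sum_{|W|=w}\xi^Wu_W\Big\|^2\le(rkm)^w\sum_{|W|=w}\|u_W\|^2.\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:orth}]
Extend $1$ and $\xi/\sqrt m$ to an orthonormal basis for the functions of one colour, and expand in the corresponding product basis. Each basis element that occurs involves at most $rk$ points, so it occurs in $\xi^Wu_W$ for at most $\binom{rk}w$ sets $W$. Now apply the Cauchy--Schwarz inequality and use $\|\xi^Wu_W\|^2=m^w\|u_W\|^2$.
\end{proof}

Call $e\in I$ \emph{isolated} if it is disjoint from all other members of $I$. Define a linear operator $D_e$ on $\cA(n,k,L)$ by setting $D_ex_I=x_{I\setminus\{e\}}$ if $e$ is an isolated member of $I$, and $D_ex_I=0$ otherwise. These operators commute, and $D_eD_{e'}=0$ when $e\cap e'\ne\emptyset$.

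\begin{lemma}\label{lem:deriv}
For every $g\in\cA(n,k,L)$ of degree at most $r$,
\[\sum_{S\ne\emptyset}\Big\|\sum_{e\supset S}D_eg\Big\|^2\lesssim n^{2\kappa-1}\lambda'^{-2}\|g\|^2.\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
For $h\in\cA(n,k,L)$ of degree at most $r$, let $h^\circ$ be its image under~\eqref{eqn:subst} with $a_1$ set to $0$. The image of $h$ has degree at most $r$ in the bits $a_j$, and the construction is symmetric in $j$. The Fourier terms involving $a_1$ therefore have total squared norm at most $(r/m)\|h\|^2$. Hence $\|h-h^\circ\|^2\le(2r/m)\|h\|^2=\|h\|^2/4$, and so
\begin{equation}\label{eqn:off}
\|h\|\le2\|h^\circ\|.
\end{equation}

Put $g_e=(D_eg)^\circ$ and $\beta_v=(m+1)\one[\sigma_v=1]$. Condition on $a_1=1$ and $K_1=K$, an event of probability at least $1/(2n^\kappa)$, and regard $g$ as a polynomial in the first copy $y^{(1)}$. For $e\supset K$, the coefficient of $y^{(1)}_{e\setminus K}$ is $(m+1)^{-k}\beta^eg_e$. This is because, when $e$ has colour $1$, no set meeting $e$ can use another copy. By taking coordinates in an orthonormal basis, Lemma~\ref{lem:thin} also applies to polynomials with vector coefficients. Applying it and summing over $K$ gives
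\begin{equation}\label{eqn:beta}
\sum_{|S|\ge\kappa}\Big\|\sum_{e\supset S}\beta^eg_e\Big\|^2\lesssim n^\kappa\lambda'^{-2}\|g\|^2.
\end{equation}

To remove the factors $\beta^e$, put $\xi_v=1-\beta_v$. Then
\[\sum_{e\supset S}g_e=\sum_{|W|\le k}\xi^Wu_{S,W},\qquad\text{where}\quad u_{S,W}=\sum_{e\supset S\cup W}\beta^{e\setminus W}g_e.\]
The element $u_{S,W}$ does not depend on the colours in $W$. So $\|u_{S,W}\|^2\le\|\beta^Wu_{S,W}\|^2$, and the latter is the term of~\eqref{eqn:beta} indexed by $S\cup W$. Each set of size at most $k$ equals $S\cup W$ for at most $4^k$ pairs $(S,W)$. Claim~\ref{clm:orth}, applied for each value of $|W|$, and~\eqref{eqn:off} now give
\[\sum_{|S|\ge\kappa}\Big\|\sum_{e\supset S}D_eg\Big\|^2\lesssim n^\kappa\lambda'^{-2}\|g\|^2.\]

Finally, let $1\le|S|<\kappa$. The sum of $\sum_{e\supset K}D_eg$ over the $\kappa$-sets $K\supset S$ is a positive integer multiple of $\sum_{e\supset S}D_eg$. There are at most $n^{\kappa-1}$ such sets $K$, and each $K$ contains at most $2^\kappa$ sets $S$. The Cauchy--Schwarz inequality completes the proof.
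\end{proof}

\subsection{Adding a formal matching}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $\zeta=1/(50rk(m+1))$ and $\nu=(\zeta/(2rk))^k$. By Lemma~\ref{lem:deriv}, we can choose $\lambda\gtrsim\lambda'n^{1/2-\kappa}$ so that the operators $A_S=\lambda\sum_{e\supset S}D_e$ satisfy
\begin{equation}\label{eqn:small}
\sum_{S\ne\emptyset}\|A_Sg\|^2\le\nu\|g\|^2\qquad\text{whenever }\deg g\le r.
\end{equation}
For a matching $M$ of $k$-sets, possibly empty, put $D_M=\prod_{e\in M}D_e$. Define
\[\pE g=\sum_M\lambda^{|M|}\,\pE_0D_Mg.\]
Then $\pE1=1$ and $\sum_e\pE x_e\ge\lambda\binom nk\gtrsim\sqrt n\,\lambda'\binom n{k'}$. It remains to prove that $\pE$ is nonnegative on squares.

For $U\subset[n]$, let $Z_U$ be the operator that deletes every monomial $x_I$ with $V(I)\cap U\ne\emptyset$. For $f$ of degree at most $r$, put
\[F_U=\sum_{M:\,V(M)=U}\lambda^{|M|}D_Mf,\qquad B(f)=\sum_{U\cap U'=\emptyset}\langle Z_{U'}F_U,\,Z_UF_{U'}\rangle.\]
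We have the identity
\[\pE f^2=\sum_{M_0}\lambda^{|M_0|}B(D_{M_0}f).\]
To check it, compare the associated bilinear forms on $x_I$ and $x_J$. A set $M$ of isolated members of $I\cup J$ splits uniquely into $M_0\subset I\cap J$, $M_1\subset I\setminus J$ and $M_2\subset J\setminus I$. The triples that arise are exactly those in which $M_0\cup M_1$ is isolated in $I$, $M_0\cup M_2$ is isolated in $J$, $V(M_1)$ misses $V(J)$, and $V(M_2)$ misses $V(I)$. These are the triples that survive on the right, with $U=V(M_1)$ and $U'=V(M_2)$, and each contributes $\lambda^{|M|}\pE_0(x_{I\setminus M}x_{J\setminus M})$. If $I\cup J$ is not an $L$-system, both sides vanish, since $0\in L$ and so isolated members have no forbidden intersections. It therefore suffices to show that $B(f)\ge0$ whenever $\deg f\le r$.

Put $\delta_v=(m+1)\one[\sigma_v=0]$. The element $F_U$ does not depend on the colours in $U$, and setting the colours in $U'$ to $0$ turns it into $Z_{U'}F_U$. Hence the summand of $B(f)$ equals $\langle\delta^UF_U,\delta^{U'}F_{U'}\rangle$. For arbitrary $U,U'$ and $W\subset X=U\cap U'$, we have
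\[\langle\delta^{U\setminus W}F_U,\delta^{U'\setminus W}F_{U'}\rangle=(m+1)^{|X\setminus W|}\langle\delta^{U\setminus X}F_U,\delta^{U'\setminus X}F_{U'}\rangle.\]
Inclusion--exclusion over $W$ now gives
\begin{equation}\label{eqn:B}
B(f)=\sum_W(-m-1)^{|W|}\|G_W\|^2,\qquad\text{where}\quad G_W=\sum_{U\supset W}\delta^{U\setminus W}F_U.
\end{equation}
We show that the term $W=\emptyset$ dominates.

Put $R_W=\sum_{U\supset W}F_U$. Its monomials involve at most $rk-|W|$ points, all outside $W$, and $R_W=0$ if $|W|>rk$. A matching that covers $W$ induces a partition $\pi$ of $W$. Since $D_eD_{e'}=0$ for intersecting sets, it follows that
\[R_W=\sum_\pi\Big(\prod_{S\in\pi}A_S\Big)R_\emptyset,\]
where $\pi$ runs over the partitions of $W$ into parts of size at most $k$. If $1\le w=|W|\le rk$, there are at most $(rk)^w$ such partitions, and each has at least $w/k$ parts. The Cauchy--Schwarz inequality and repeated use of~\eqref{eqn:small} yield
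\begin{equation}\label{eqn:R}
\sum_{|W|=w}\|R_W\|^2\le(rk)^w\sum_{i\ge w/k}\nu^i\,\|R_\emptyset\|^2\le\zeta^w\|R_\emptyset\|^2.
\end{equation}

With $\xi_v=\delta_v-1$ we have $G_W=\sum_{W'\cap W=\emptyset}\xi^{W'}R_{W\cup W'}$. Group the terms by $i=|W'|$. By the triangle inequality, Claim~\ref{clm:orth} and~\eqref{eqn:R},
\[\Big(\sum_{|W|=w}\|G_W\|^2\Big)^{1/2}\le\sum_{i\ge0}\big((rkm)^i(2\zeta)^{w+i}\big)^{1/2}\|R_\emptyset\|\le\tfrac54(2\zeta)^{w/2}\|R_\emptyset\|.\]
For $w=0$, the same estimate without the term $i=0$ gives $\|G_\emptyset-R_\emptyset\|\le\frac14\|R_\emptyset\|$. Since $2\zeta(m+1)\le\frac1{25}$, equation~\eqref{eqn:B} implies
\[B(f)\ge\Big(\frac9{16}-\frac{25}{16}\sum_{w\ge1}25^{-w}\Big)\|R_\emptyset\|^2\ge0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $L=\{\ell_1<\cdots<\ell_s\}$. The sets containing a fixed $\ell_1$-set induce a copy of $G(n-\ell_1,k-\ell_1,L-\ell_1)$, and $\las_r$ does not increase on passing to an induced subgraph. We may therefore assume that $\ell_1=0$. Apply Proposition~\ref{prop:step} exactly $s-t$ times. This gives $\las_r(G(n,k,L))\gtrsim n^{(s-t)/2}\alpha(G')$, where $G'$ has uniformity $k-\ell_{s-t+1}$ and allowed sizes $\ell_i-\ell_{s-t+1}$ for $i>s-t$. If $[k-t,k-1]\subset L$, then $G'$ is the edgeless graph on $\binom{[n]}t$. If $t=1$, then every matching is independent in $G'$. In both cases $\alpha(G')\gtrsim n^t$.
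\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triples}]
The lower bound is a case of Theorem~\ref{thm:poly}. For the upper bound, let $\pE$ be a pseudo-expectation of level two, with value $\mu$. For $v\in[n]$, put
\[u_v=\sum_{K,w}x_{K\cup\{v\}}x_{K\cup\{w\}},\]
where $K$ runs over the pairs not containing $v$, and $w\notin K\cup\{v\}$. If the summands indexed by $(\{a,b\},w)$ and $(K',w')$ have a nonzero product, then either $K'=\{a,b\}$, or $(K',w')$ is $(\{a,w\},b)$ or $(\{b,w\},a)$. So each summand has a nonzero product with at most $n$ summands. Any two summands $z,z'$ are idempotent, so $\pE z\ge0$ and $2\pE zz'\le\pE z+\pE z'$. Hence $(\pE u_v)^2\le\pE u_v^2\le n\pE u_v$, which gives $\pE u_v\le n$.

Put $d_v=\sum_{e\ni v}x_e$. Distinct triples with a nonzero product share $0$ or $2$ points, so
\[\frac{(3\mu)^2}n\le\sum_v\pE d_v^2=3\mu+2\sum_v\pE u_v\le3\mu+2n^2.\]
Therefore $\mu=O(n^{3/2})$.
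\end{proof}

\section{Explicit gaps between the Shannon capacity and the Lasserre hierarchy}

The upper bound that we need combines the inclusion matrix argument of Frankl and Wilson~\cite{FW81} with the rank bound of Haemers~\cite{Hae81}. It was observed by Lubetzky and Stav~\cite{LS09} and by Haviv~\cite{Hav18}, and we use it as Linz does~\cite{Lin25}.

\begin{proposition}\label{prop:fw}
If $q$ is a prime power and $q\le k+1$, then $c(G_q(n,k))\le\binom n{q-1}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Here $k=q^2-1$ and $\oL=\{q-1,2q-1,\ldots,q^2-q-1\}$. Proposition~\ref{prop:fw} gives $c(G)=O(N^{1/(q+1)})$. The forbidden sizes are at least $q$ apart, so Theorem~\ref{thm:fixed} gives
\[\las_r(G)/c(G)=\Omega\left(N^{1-a_rq^{-\delta_r}-1/(q+1)}\right).\]
This proves the first part.

For the second part, note that $|L|=q^2-q$ and that $L$ contains $[k-t,k-1]$ for $t=q-1$. Thus $|L|+t=k$, and Theorem~\ref{thm:poly} gives $\las_r(G)\ge(2r)^{-\gamma}\sqrt N$ for all $r$. We may assume that $\gamma>0$ and take $\delta=\epsilon/(2\gamma)$. Finally, $1/(q+1)<\epsilon$, so $c(G)\le N^\epsilon$ for large $n$.
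\end{proof}

Letting $q$ grow sufficiently slowly with $n$ gives a single sequence of generalized Johnson graphs with $\las_r(G)/c(G)=N^{1-o(1)}$ for every fixed $r$. With $k$ and $L$ fixed independently of $r$, we have proved only the gap $N^{1/2-\epsilon}$. We do not know whether, for each $\epsilon>0$, one pair $(k,L)$ has a gap of $N^{1-\epsilon}$ at every fixed level.

\end{document}
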